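# Beyond the Oracle Rate: Minimax Estimation of the Conditional Quantile Comparator When a Prognostic Covariate Moves the Support

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile comparator (CQC) sends an untreated outcome to the treated outcome of the same conditional rank. Existing estimators aim at the oracle rate, which is the rate of a regression with known nuisance parameters. We show that this rate can be beaten, and find by exactly how much, when a covariate that does not modify the effect moves the edge of the outcome's support across the target value.

In the simplest case the propensity score is known, the CQC is an unknown bi-Lipschitz function of the outcome alone, and the density jumps at an unknown $\beta$-Hölder edge in $d$ covariates. The pointwise minimax rate is then
$$\max\{n^{-1/2-\beta/(4\beta+4d)},\,n^{-2/3}\},$$
which is faster than root-$n$ for every $\beta$ and $d$.

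Our matching bounds also cover CQCs that are Hölder of order at most one in some of the covariates, and densities of order $t^{\kappa-1}$ at distance $t$ from the edge. The gain over the oracle rate is polynomial for $1\le\kappa<2$, logarithmic for $\kappa=2$, and absent for $\kappa>2$. For $\kappa<2$, under a product condition on the nuisance errors, we also find the exact cost of a consistently estimated propensity score.

## 1 Introduction

A treatment can act simply on outcomes that are themselves complicated. Givens et al. (2024) introduced the CQC to exploit this at the level of whole distributions. It is a conditional version of the quantile-quantile map of Doksum (1974). They estimate it by regressing a pseudo-outcome, following Kennedy (2023), and finding the zero of the fitted contrast. Their benchmark is the **oracle rate**, which this regression attains when the nuisance parameters are known.

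Later work keeps this benchmark. The direct estimator of Givens et al. (2026) reaches $n^{-1/2}$, up to a logarithm, in correctly specified linear models. For conditional average effects, the oracle rate is a minimax lower bound and irregular nuisance parameters can only slow estimation (Kennedy et al., 2024; see also Hou and Li, 2026; Liu and Neykov, 2026).

Givens et al. (2024) allow the support of the outcome to vary with the covariates. In one simulation they replace Gaussian responses by uniform responses on a moving interval, and report that their estimator performs much as before. We show that these two designs have different statistical limits. A moving edge marks corresponding outcome values in the two arms. These marks can be used to remove most of the noise in quantile matching, even for individuals whose outcome is far from their own edge.

Fast rates at density jumps are classical for finite-dimensional parameters (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). They also hold for integrals of an unknown edge (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017), and we borrow from that work the idea of counting observations below a pilot curve. Parametric transformations have been studied in boundary regression (Neumeyer et al., 2020) and between treatment arms (Athey et al., 2023). Our target is one value of a nonparametric transformation. For a jump with $\beta<d$, pointwise edge estimation is slower than root-$n$ and quantile matching is only root-$n$, yet their combination is faster than both.

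We establish the following for the model of Section 2.

- An estimator that inverts the contrast at a level learned from the edge, with a finite sample bound (Theorem 1).
- The minimax rate, up to constants, for a known propensity score (Theorem 2).
- The minimax rate for an estimated propensity score, when $\kappa<2$ and a product condition holds (Theorem 3).
- A lower bound that holds even with all nuisance parameters known (Proposition 2). Together with the upper bound, it gives the exact rate $n^{-2/3}$ in the uniform design at all but two interior outcome values. It rules out anything faster than $n^{-1/2}$ in the Gaussian design.

## 2 Set-up

We observe $2n$ IID copies of $Z=(Y,X,A)$, with outcome $Y\in\mathbb R$, covariates $X\in[0,1]^d$ and treatment $A\in\{0,1\}$. Write
$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad F_a(y|x)=\mathbb P(Y\le y\mid X=x,A=a).$$
The CQC may depend on $V$, the first $k$ coordinates of $X$, where $0\le k<d$. It satisfies
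$$F_1(g^*(y|v)\,|\,x)=F_0(y|x)\quad\text{for all }y,x, \tag{1}$$
with $v$ the first $k$ coordinates of $x$. The other covariates are prognostic, and may also affect treatment assignment. Our target is $\theta=g^*(y_0|v_0)$ at a fixed point $(y_0,v_0)$.

We are given a function $\hat\pi$ with values in $[2/L,1-2/L]$. It may be the true propensity score or an estimate from separate data.

### 2.1 A support that moves with the covariates

**Assumption 1.** Fix $\gamma\in(0,1]$, $\beta>0$, $\kappa\ge1$ and $L\ge4$.

(a) $X$ has a density in $[1/L,L]$, $\pi$ takes values in $[1/L,1-1/L]$, and $\|\hat\pi-\pi\|_\infty\le\varepsilon_\pi$.

(b) Equation (1) holds, the difference quotients of $g^*(\cdot|v)$ lie in $[1/L,L]$, and $|g^*(y|v)-g^*(y|v')|\le L\|v-v'\|^\gamma$.

(c) There is an *edge* $m$, with $\beta$-Hölder norm at most $L$, such that $F_0(m(x)|x)=0$. Just above it, $F_0(\cdot|x)$ has a density satisfying
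$$t^{\kappa-1}/L\le f_0(m(x)+t\,|\,x)\le Lt^{\kappa-1},\qquad 0<t\le1/L.$$

(d) For every $v$ and $0<u\le1/L$,
$$u/L\le\mathbb P(|m(X)-y_0|\le u\mid V=v)\le Lu.$$
The difference quotients of $y\mapsto\mathbb E[F_0(y|X)\mid V=v]$ lie in $[1/L,L]$ on $[y_0-1/L,y_0+1/L]$.

The Hölder norm is the usual one, involving derivatives up to order $\lceil\beta\rceil-1$. In (c), the case $\kappa=1$ is a jump in the density. Part (d) says that the edge crosses $y_0$ somewhere in the population. Beyond the smoothness of the edge, we need no continuity of $F_0$ in $x$, and none of $f_0$ or $\pi$.

**Definition 1 (Minimax error).** Let $\mathcal P$ be the class of laws satisfying Assumption 1. For $\delta\in(0,1/2)$, let
$$\mathcal M_n(\delta)=\inf\Big\{\varepsilon:\ \sup_{P\in\mathcal P}P(|\hat\theta-\theta|>\varepsilon)\le\delta\ \text{ for some estimator }\hat\theta\Big\}.$$

We use two abbreviations throughout:
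$$\nu=2+k/\gamma,\qquad e_n=n^{-\beta/(\kappa\beta+d)}.$$
The oracle rate for a $\gamma$-Hölder regression on $V$ is $n^{-1/\nu}$. The edge can be estimated at rate $e_n$.

### 2.2 Two examples

The following are response distributions simulated by Givens et al. (2024). We take $X$ uniform on $[0,1]$, and fix $\omega$ so that $\sin(\omega x)$ completes at least one period. Both examples have $k=0$ and $g^*(y)=2y$, which the statistician knows only to be bi-Lipschitz.

**Example 1 (Gaussian responses).** The untreated outcome is $N(\sin(\omega x),1)$. There is no edge.

**Example 2 (Uniform responses).** The untreated outcome is uniform on $[\sin(\omega x),\sin(\omega x)+1]$. For $|y_0|<1$, Assumption 1(b)–(d) holds with $\kappa=1$, any $\beta$, and a suitable $L$. For $0<y_0<2$, it holds after changing the sign of the outcome.

## 3 Estimation procedure

The fitted contrast has a large error at $y_0$, but nearly the same error at nearby outcome values. We measure this common error along the edge, where the pseudo-outcome has very small variance, and then remove it.

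### 3.1 Estimating the edge

We use the standard local polynomial envelope (see Jirak et al., 2014). Divide $[0,1]^d$ into cubes of side
$$b=1/\lceil n^{1/(\kappa\beta+d)}\rceil. \tag{2}$$
On each cube, consider the polynomials of degree less than $\beta$ that lie on or below all of that cube's untreated observations from $Z_1,\dots,Z_n$. Let $\hat m$ be the one with the largest integral, breaking ties by least $L^2$ norm, and truncate it to $[-L,L]$. Set $\hat m=0$ on the cube if there is no maximiser.

**Proposition 1.** Under Assumption 1(a) and (c), there is a constant $C$ such that
$$\sup_x\mathbb E|\hat m(x)-m(x)|^{\kappa+2}\le(Ce_n)^{\kappa+2}.$$

### 3.2 Estimating the CQC

We use the inverse propensity weighted pseudo-outcome of Givens et al. (2024),
$$\psi_{y,y'}(Z)=\frac{A}{\hat\pi(X)}\mathbb 1\{Y\le y'\}-\frac{1-A}{1-\hat\pi(X)}\mathbb 1\{Y\le y\}.$$

**Algorithm 1 (Edge-calibrated inversion).** The inputs are a radius $r\in(0,1]$, a window $w$, and a height $0<\rho\le w/2$.

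1. Fit $\hat m$ on $Z_1,\dots,Z_n$. Define
$$\mathcal J=\{j>n:\|V_j-v_0\|\le r\},\qquad\mathcal S=\{x:|\hat m(x)-y_0|\le w/2\},$$
and the heights $\mathcal U=\{\rho,2\rho,4\rho,\dots\}\cap(0,w/2]$.
2. Form the contrast and its level curves:
$$\hat h(y,y')=\sum_{j\in\mathcal J}\psi_{y,y'}(Z_j),\qquad\hat g_t(y)=\inf\{y':\hat h(y,y')\ge t\}.$$
3. Compare the arms just above the estimated edge:
$$S(t)=\sum_{j\in\mathcal J,\ X_j\in\mathcal S}\ \sum_{u\in\mathcal U}\frac1u\,\psi_{\hat m(X_j)+u,\ \hat g_t(\hat m(X_j)+u)}(Z_j).$$
4. Put $\hat t=\inf\{t:S(t)\ge0\}$. Return $\hat\theta=\hat g_{\hat t}(y_0)$, or $y_0$ if this is undefined or infinite.

Both $\hat g_t$ and $S(t)$ are non-decreasing in $t$. Taking $t=0$ gives the usual inversion estimator with a box kernel.

### 3.3 Finite sample bound of the CQC estimator

Let $I_{\mathcal U}=\sum_{u\in\mathcal U}u^{\kappa-2}$ and
$$\mathcal E=r^\gamma+w\varepsilon_\pi+\sqrt{\frac{w}{nr^k}}+\frac1{\sqrt{nr^k\,w\,I_{\mathcal U}}}.$$

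**Theorem 1.** Suppose Assumption 1 holds. Let $\hat m$ be any estimator based on $Z_1,\dots,Z_n$ with $\sup_x\mathbb E|\hat m(x)-m(x)|^{\kappa+2}\le\varepsilon_m^{\kappa+2}$. For each $\delta\in(0,1/2)$ there is a constant $K=K(\delta,k,\kappa,L)$ such that, if
$$K(\varepsilon_m+\mathcal E)\le\rho\le w/2\le1/K, \tag{3}$$
then $|\hat\theta-\theta|\le K\mathcal E$ with probability at least $1-\delta$.

The third term of $\mathcal E$ is the usual regression noise multiplied by $\sqrt w$, because only increments of $\hat h$ across the window matter. The fourth is the error in learning the level. For $\kappa<2$ these balance at $w=\rho^{1-\kappa/2}$. The propensity error is then multiplied by a power of the edge resolution $\rho$, which is a form of double robustness.

## 4 Minimax rates

In Theorems 2 and 3, $\delta\in(0,1/2)$ is fixed and $n$ is sufficiently large. The lower bounds require $L$ to exceed a constant depending on $(d,\beta,\kappa,y_0)$. The upper bounds hold for every $L$ and are attained by Algorithm 1.

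### 4.1 Known propensity score

**Theorem 2.** If $\varepsilon_\pi=0$, then $\mathcal M_n(\delta)\asymp\varepsilon_n$, where
$$\varepsilon_n=\begin{cases}\max\Big\{\big(e_n^{1-\kappa/2}/n\big)^{1/\nu},\ n^{-1/(\nu-1+\kappa/2)}\Big\},&1\le\kappa<2,\\[4pt]\big(n\sqrt{\log n}\big)^{-1/\nu},&\kappa=2,\\[4pt]n^{-1/\nu},&\kappa>2.\end{cases}$$

The case $k=0$, $\kappa=1$ is the rate in the abstract. It improves with $\beta$ until $\beta=2d$, where it reaches $n^{-2/3}$.

The three cases have a common form. Define
$$I(\rho)=1+\int_\rho^1t^{\kappa-3}\,dt.$$
This is the order of the Fisher information for location of a Gamma$(\kappa)$ density, ignoring the part within $\rho$ of its edge. Theorem 2 is the oracle rate with $n$ replaced by $n\sqrt{I(e_n\vee\varepsilon_n)}$.

The lower bound holds with known uniform covariates. Its main step shows that a random continuous edge can hide a displacement between the arms, although each particular edge would reveal it.

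### 4.2 Estimated propensity score

We treat $\hat\pi$ as a black box with a known error bound, in the spirit of Balakrishnan et al. (2023).

**Theorem 3.** Let $1\le\kappa<2$. Suppose that $\varepsilon_\pi\to0$ and $e_n\varepsilon_\pi\le n^{-1/\nu}$. Then
$$\mathcal M_n(\delta)\asymp\max\left\{\varepsilon_n,\ \Big(\frac{\varepsilon_\pi e_n^{2-\kappa}}n\Big)^{1/(\nu+1)},\ \Big(\frac{\varepsilon_\pi}n\Big)^{1/(\nu-1+\kappa)}\right\}.$$

A product condition on two nuisance errors is normally used to reach the oracle rate. Here it can give more. If $\kappa=1$, $\varepsilon_\pi\to0$ and $e_n\varepsilon_\pi=o(n^{-1/\nu})$, then $\mathcal M_n(\delta)=o(n^{-1/\nu})$.

### 4.3 Known nuisance parameters

The next bound applies to one untreated distribution at a time.

**Proposition 2.** Allow $0\le k\le d$ and let $\kappa\in[1,2]$. Suppose $P$ satisfies Assumption 1(a) and (b) and has untreated conditional density $f_0$. Suppose that, for $v$, $y$ and $u$ within $1/L$ of $v_0$, $y_0$ and $0$,
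$$\mathbb E[f_0(y|X)\mid V=v]\le L,\qquad\mathbb E\Big[\big(\sqrt{f_0(y+u|X)}-\sqrt{f_0(y|X)}\big)^2\,\Big|\,V=v\Big]\le L|u|^\kappa. \tag{4}$$
Fix $\delta<1/2$. There is $c>0$ such that, for large $n$, some law $P'$ has the following properties.

- It has the same $F_0$ and the same law of $(X,A)$ as $P$, and satisfies (b) with constant $5L$.
- No estimator has error at most $cn^{-1/(\nu-1+\kappa/2)}$ with probability at least $1-\delta$ under both $P$ and $P'$.

In Example 1, (4) holds with $\kappa=2$. No estimator is uniformly faster than $n^{-1/2}$ over bi-Lipschitz comparators.

In Example 2, let $y_0\in(-1,2)\setminus\{0,1\}$. Then $\sin(\omega X)$ has a bounded density near $y_0$ and $y_0-1$, so (4) holds with $\kappa=1$. The lower bound is $n^{-2/3}$, even with all nuisance parameters known. Theorem 3 with $\beta=2$ gives the upper bound
$$n^{-2/3}+\sqrt{\varepsilon_\pi/n}$$
without knowledge of $F_0$. Thus any uniformly consistent propensity estimate beats root-$n$, and accuracy $O(n^{-1/3})$ attains the optimal rate.

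**Remark 1.** A prognostic covariate is needed. Suppose $k=d$, and $f_0$ is bounded above and below and uniformly Lipschitz in $y$ near the target. Then (4) holds with $\kappa=2$, and the oracle rate cannot be improved.

## 5 Limitations

The gain relies on the CQC being free of a covariate that moves the edge through $y_0$. It does not contradict the bounds of Givens et al. (2024), which assume no such structure. Their two designs above do have a covariate-free CQC, but this must be justified in any application.

Our tuning depends on the model parameters and the confidence level. We treat only $\gamma\le1$, and we have not studied adaptation or numerical performance. Theorem 3 assumes only an error bound for $\hat\pi$, so further smoothness of $\pi$ and $F_0$ might reduce its last two terms. We have not determined the rate when its product condition fails.

## 6 Conclusion

When a prognostic covariate moves a sharp edge across the target outcome, the CQC can be estimated polynomially faster than the oracle rate. It suffices to change the level at which the contrast is inverted. In the models of Theorems 2 and 3, no other method improves on this by more than a constant factor.

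## Appendix A. Additional details

### A.1 Notation

Constants $c,C$ may change between lines and depend on the fixed model parameters and on $\delta$. For $\rho\le1$ we have $\rho^{\kappa-2}\le I(\rho)$, and the two are comparable when $\kappa<2$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is jointly convex, subadditive over products, and non-increasing under Markov kernels. Also $\mathrm{TV}\le H$.

All lower bounds use the usual testing argument. Suppose $\theta$ is constant within each of two mixtures of sample laws, and the two values differ by $\varepsilon$. If the mixtures have $\mathrm{TV}<1-2\delta$, then no estimator has error below $\varepsilon/2$ with probability $1-\delta$ under all their components.

### A.2 The scales of the problem

Let $\varepsilon_*$ denote the rate claimed in Theorem 2 or 3. Put
$$w_*=\min\{n\varepsilon_*^\nu,\ \varepsilon_*/\varepsilon_\pi\},\qquad\rho_*=\begin{cases}e_n\vee\varepsilon_*,&\kappa<2,\\e_n,&\kappa\ge2,\end{cases}$$
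with $\varepsilon_*/0=\infty$. For large $n$,
$$\varepsilon_*\vee\rho_*\le w_*\le1,\qquad n\varepsilon_*^\nu\,w_*\,I(\rho_*)\asymp1. \tag{5}$$
For $\kappa\ge2$ this is immediate, since $w_*$ equals $(\log n)^{-1/2}$ or $1$.

For $\kappa<2$, consider
$$\varepsilon\mapsto\frac{n\varepsilon^\nu\min\{n\varepsilon^\nu,\varepsilon/\varepsilon_\pi\}}{(e_n\vee\varepsilon)^{2-\kappa}}.$$
This is the minimum of four increasing powers of $\varepsilon$, or two if $\varepsilon_\pi=0$. They equal one at the respective terms whose maximum is $\varepsilon_*$. Hence
$$n\varepsilon_*^\nu w_*=\rho_*^{2-\kappa}, \tag{6}$$
and $w_*\le\rho_*^{1-\kappa/2}\to0$.

It remains to show $w_*\ge\rho_*$. If $w_*=n\varepsilon_*^\nu$, then $w_*=\rho_*^{1-\kappa/2}\ge\rho_*$. Otherwise $w_*=\varepsilon_*/\varepsilon_\pi\ge\varepsilon_*$. In that case $w_*<e_n$ would give $\varepsilon_*<e_n\varepsilon_\pi\le n^{-1/\nu}$. The left side of (6) would then be less than $e_n\le\rho_*^{2-\kappa}$, a contradiction.

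## Appendix B. Additional theory

### B.1 Proof of Proposition 1

Fix a cube $Q$. Lowering a Taylor polynomial of $m$ gives a feasible polynomial $p^*$ with $m-Cb^\beta\le p^*\le m$ on $Q$.

If a polynomial $R$ of degree less than $\beta$ has $\int_QR\ge0$, equivalence of norms gives
$$\sup_QR\ge\frac1{2|Q|}\int_Q|R|\ge c\|R\|_\infty,\qquad\|\nabla R\|_\infty\le C\|R\|_\infty/b.$$
Divide $Q$ into a sufficiently large, fixed number of equal subcubes. Then $R\ge c\|R\|_\infty/2$ throughout one of them.

For $u\le1/L$, consider the event that every subcube contains an untreated observation with $Y-m(X)\le u$. It fails with probability at most
$$C\exp(-cnb^du^\kappa)\le C\exp\{-c(u/e_n)^\kappa\}.$$
On this event, take any feasible $p$ with $\int_Qp\ge\int_Qp^*$. Applying the previous paragraph to $R=p-p^*$ gives $\|p-p^*\|_\infty\le C(u+b^\beta)$. A maximiser therefore exists, and $|\hat m-m|\le C(u+e_n)$ on $Q$. Since $|\hat m-m|\le2L$ always, integrating the tail bound proves the result. ∎

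### B.2 Proof of Theorem 1

**Normalisation.** Apply the inverse of $g^*(\cdot|v_0)$ to the treated outcomes in the second half of the sample. This applies the same map to $\hat g_t$ and leaves $S$ and $\hat t$ unchanged. At the cost of a factor $L$ in the error, we may thus assume $g^*(y|v_0)=y$. With $\eta=L^2r^\gamma$, for $\|v-v_0\|\le r$,
$$F_0(y-\eta|x)\le F_1(y|x)\le F_0(y+\eta|x). \tag{7}$$

Let $p_r=\mathbb P(\|V-v_0\|\le r)\ge cr^k$, and let $\mu$ be the law of $X$ given this event. Divide $\hat h$ and $S$ by $np_r$, which does not affect $\hat\theta$. Put $\bar F(y)=\int F_0(y|x)\,d\mu$. For large $K$, condition (3) gives $\eta\le w$ and $3w\le1/L$. So $\bar F$ has difference quotients in $[1/L,L]$ within $3w$ of $y_0$.

**Step 1: increments of the contrast.** Let $t^*=\hat h(y_0,y_0)$, and let $y,y'$ lie within $2w$ of $y_0$. The ratios $\pi/\hat\pi$ and $(1-\pi)/(1-\hat\pi)$ are within $L\varepsilon_\pi$ of one. By (7),
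$$\big|\mathbb E[\hat h(y,y')-t^*]-\bar F(y')+\bar F(y)\big|\le C(\eta+w\varepsilon_\pi).$$

Only observations in $\mathcal J$ with $|Y-y_0|\le2w$ contribute to $\hat h(y,y')-t^*$. Their expected number is at most $Cnp_rw$. Symmetrise, order these observations by outcome, and apply Doob's inequality in each arm on each side of $y_0$. The expected supremum of the centred process is then at most $C\sqrt{w/(np_r)}$.

Put $\Delta=C_0\mathcal E$, where $C_0$ is a large constant. We choose $K$ after $C_0$, so that $2\eta\le\Delta\le\rho/2$ and $3L^2\Delta\le w$. With probability at least $1-\delta/4$, for all such $y,y'$,
$$\big|\hat h(y,y')-t^*-\bar F(y')+\bar F(y)\big|<L\Delta.$$
Set $t_\pm=t^*\pm2L\Delta$. Evaluating at $y'=y\pm\Delta$ and $y'=y\pm3L^2\Delta$ gives, for every $|y-y_0|\le w$,
$$y-3L^2\Delta\le\hat g_{t_-}(y)\le y-\Delta,\qquad y+\Delta\le\hat g_{t_+}(y)\le y+3L^2\Delta. \tag{8}$$

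**Step 2: mass near the estimated edge.** Write $D=|\hat m-m|$, and define
$$\mathcal G=\{|m-y_0|\le w/4,\ D\le\rho/2\}\subseteq\mathcal S,\qquad\Lambda=\sum_{u\in\mathcal U}u^{-2}\int_{\mathcal S}F_0(\hat m(x)+2u\,|\,x)\,d\mu.$$
For each $x$, $\mathbb P(D(x)>\rho/2)\le2/K$. By Assumption 1(d) and Markov's inequality, $\mu(\mathcal G)\ge w/(8L)$ with probability at least $1-4/K$.

Assumption 1(c) gives $F_0(m(x)+t|x)\le L^\kappa t^\kappa$ for all $t\ge0$. On $\mathcal S$ we have $1+|m-y_0|/w\le2+D/\rho$. Hence
$$\mathbb 1_{\mathcal S}\,F_0(\hat m+2u|x)\le\frac{L^\kappa u^\kappa(2+D/\rho)^{\kappa+2}}{(1+|m-y_0|/w)^2}.$$
Since $\mu(|m-y_0|\le u)\le Lu$ for all $u>0$, we have $\int(1+|m-y_0|/w)^{-2}d\mu\le Lw$. Using $\varepsilon_m\le\rho$ gives $\mathbb E\Lambda\le CwI_{\mathcal U}$. Thus, with probability at least $1-\delta/2$,
$$\mu(\mathcal G)\ge w/(8L),\qquad\Lambda\le CwI_{\mathcal U}. \tag{9}$$

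**Step 3: locating the level.** Let $S_\pm$ be the sum defining $S$, with $\hat g_t(y)$ replaced by $y\pm\Delta$. By (8),
$$S(t_-)\le S_-,\qquad S(t_+)\ge S_+.$$
Condition on a first half-sample satisfying (9). Each of $S_\pm$ is then a sum of IID terms, with
$$\mathbb ES_\pm=\sum_{u\in\mathcal U}\frac1u\int_{\mathcal S}\Big\{\frac\pi{\hat\pi}F_1(\hat m+u\pm\Delta|x)-\frac{1-\pi}{1-\hat\pi}F_0(\hat m+u|x)\Big\}\,d\mu.$$

Both distribution functions here are at most $F_0(\hat m+2u|x)$. Since $u\le w/2$, replacing the two ratios by one changes the sum by at most $L\varepsilon_\pi w\Lambda$. After this replacement, (7) shows that the integrand is non-negative for $S_+$ and non-positive for $S_-$.

On $\mathcal G$, the interval with endpoints $\hat m+u\pm\Delta/2$ lies in $m+[u/4,2u]$. There the integrand has modulus at least $c\Delta u^{\kappa-1}$. Therefore
$$\pm\mathbb ES_\pm\ge wI_{\mathcal U}\,(c\Delta-Cw\varepsilon_\pi).$$

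Because the heights are dyadic, any $a_u\in\{0,1\}$ satisfy $(\sum_ua_u/u)^2\le4\sum_ua_u/u^2$. It follows that
$$\operatorname{Var}(S_\pm)\le\frac{4L^2\Lambda}{np_r}\le\frac{CwI_{\mathcal U}}{nr^k}.$$
For large $C_0$, Chebyshev's inequality gives $S_-<0<S_+$ with conditional probability at least $1-\delta/4$.

On the intersection of these events, $t_-\le\hat t\le t_+$. Now (8) yields $|\hat\theta-y_0|\le3L^2\Delta$. ∎

### B.3 Proof of the upper bounds in Theorems 2 and 3

Use Proposition 1, so that $\varepsilon_m=Ce_n$. Take $r=\varepsilon_*^{1/\gamma}$, so that $nr^k=n\varepsilon_*^{\nu-2}$.

For $\kappa<2$, take $\rho=M\rho_*$ and $w=w_*\vee2\rho$, with $M$ a large constant. By (5), $w\le2Mw_*$. Using (6) and $I_{\mathcal U}\ge\rho^{\kappa-2}$ gives
$$\mathcal E\le5\sqrt M\,\varepsilon_*+2\rho\varepsilon_\pi.$$
As $\varepsilon_\pi\to0$, condition (3) holds for large $M$ and then large $n$. Also $\rho\varepsilon_\pi\le Mw_*\varepsilon_\pi\le M\varepsilon_*$, so $\mathcal E\le C\varepsilon_*$.

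For $\kappa=2$, take $w=(\log n)^{-1/2}$ and $\rho=(e_n\vee\varepsilon_*)^{1/2}$, so that $I_{\mathcal U}\asymp\log n$. For $\kappa>2$, take $w=2\rho=2/K$. In both cases $\mathcal E\le C\varepsilon_*$, and (3) holds for large $n$. ∎

### B.4 Proof of Proposition 2

We first define a perturbation used in all the lower bounds. Let $\phi(z)=\min\{1,(2-2|z|)_+\}$. For $\varepsilon\le\min\{w/4,r^\gamma\}$, put
$$s(y,v)=\varepsilon\,\phi\Big(\frac{y-y_0}w\Big)\,\phi\Big(\frac{\|v-v_0\|}r\Big). \tag{10}$$
Then $|\partial_ys|\le2\varepsilon/w\le1/2$. Let $G(\cdot|v)$ be the inverse of $y\mapsto y+s(y,v)$. Its difference quotients lie in $[2/3,2]$, and it is $\gamma$-Hölder in $v$ with constant $4$. Moreover $G(y|v)\le y$ and $G(y_0|v_0)=y_0-\varepsilon$.

Give $P'$ the comparator $g^*(G(y|v)|v)$. This satisfies (b) with constant $5L$ and changes $\theta$ by at least $\varepsilon/L$.

After applying the inverse of $g^*(\cdot|v)$ to treated outcomes, the two treated densities are $f_0(y|x)$ and $f_0(y+s|x)(1+\partial_ys)$. The squared difference of their square roots is at most
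$$3\big(\sqrt{f_0(y+s|x)}-\sqrt{f_0(y|x)}\big)^2+2f_0(y|x)(\partial_ys)^2.$$
Integrating with (4) gives
$$H^2(P,P')\le Cr^k\big(w\varepsilon^\kappa+\varepsilon^2/w\big). \tag{11}$$
With $r=\varepsilon^{1/\gamma}$ and $w=\varepsilon^{1-\kappa/2}/L$, this is at most $C\varepsilon^{\nu-1+\kappa/2}$. Take $\varepsilon$ to be a small multiple of $n^{-1/(\nu-1+\kappa/2)}$ and apply the testing argument. ∎

### B.5 A random edge

Let $q(z)=z^{\kappa-1}e^{-z}\mathbb 1\{z>0\}/\Gamma(\kappa)$. From now on $\rho=b^\beta$, with $b$ as in (2), so that $\rho\le e_n\le2^\beta\rho$. Let $p$ be the density of $\rho$ times a Beta$(3,3)$ variable. It satisfies $\int p'^2/p=40/\rho^2$.

Let $Q_j$ be the grid cubes of side $b$. Call the concentric open cube of side $2b$ the *block* of $Q_j$. Let $B_j$ be rescaled translates of one smooth function with values in $[0,1]$, equal to one on $Q_j$ and zero outside its block.

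Colour the cubes by the parities of their indices. There are $2^d$ colours, and blocks of the same colour are disjoint. For $\lambda_j\in[0,\rho]$, put
$$m_\lambda=m_0+\sum_j\lambda_jB_j,\qquad m_0(x)=y_0+x_d-\tfrac12+\mathbb 1\{\beta\le1\}\,C_1\rho\operatorname{dist}(x_d/b,2\mathbb Z).$$
Then $m_0\le m_\lambda\le m_0+2^d\rho$. The sawtooth term keeps the bumps from creating flat spots.

**Lemma 1.** For a suitable constant $C_1$, large $n$ and every $\lambda$, the $\beta$-Hölder norm of $m_\lambda$ is bounded by a constant depending on $(d,\beta,y_0)$. If $X$ is uniform, then given its first $d-1$ coordinates, $m_\lambda(X)$ has a density that is at most $6$ everywhere and at least $1/8$ within $1/4$ of $y_0$.

*Proof.* The Hölder bound follows by scaling, since $\rho=b^\beta$ and the blocks have bounded overlap. If $\beta>1$, then $\partial_dm_\lambda=1+O(\rho/b)\to1$ uniformly, which gives the density bounds.

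If $\beta\le1$, then $\rho\ge b$. Fix the other coordinates and consider a grid interval $[z,z+b]$ for $x_d$. Put $\zeta=y_0+z-1/2$. For large $C_1$, the function $m_\lambda$ is monotone on this interval, with slope of modulus between $C_1\rho/(2b)$ and $2C_1\rho/b$. Its range contains $\zeta+[C_1\rho/2,C_1\rho]$ and is contained in $\zeta+[0,2C_1\rho]$.

Each level is therefore attained in at most $3C_1\rho/b$ intervals. Each level within $1/4$ of $y_0$ is attained in at least $C_1\rho/(4b)$ intervals. Summing reciprocal slopes gives the claim. ∎

It follows that, for large $L$, Assumption 1(c) and (d) hold whenever $X$ is uniform and $f_0(y|x)$ is within a factor two of $q(y-m_\lambda(x))$.

The next lemma shows that an unknown common shift of size $\rho$ caps the information per observation at $I(\rho)$. We write the score of a mixture as a conditional expectation, as in Blachman (1965). We then control its singular part by positivity and exchangeability.

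**Lemma 2.** Suppose $1/K_0\le N\rho^\kappa\le K_0$. Let $\lambda\sim p$ and $\xi_1,\dots,\xi_N\sim q$ be independent, and put $U_i=\lambda+\xi_i$. Let $s_i$ be continuous and piecewise linear, with $|s_i|\le\varepsilon$ and $|s_i'|\le1/2$. For $t\in[0,1]$, define $Y^t$ by
$$Y_i^t+ts_i(Y_i^t)=U_i.$$
Let $\mathcal A$ be the set of $i$ for which $s_i$ is not identically zero on $[-\varepsilon,2\rho+\varepsilon]$, and let $\chi(z)=1+1/(z\vee\rho)$. Then $\mathbb E\chi(\xi_1)^2\le CI(\rho)$, and the laws of $Y^0$ and $Y^1$ satisfy
$$H^2\le C\int_0^1\sum_i\mathbb E\big[s_i'(Y_i^t)^2+s_i(Y_i^t)^2\chi(\xi_i)^2\big]\,dt+C\varepsilon^2I(\rho)\,|\mathcal A|. \tag{12}$$
Here $C$ depends only on $\kappa$ and $K_0$.

*Proof.* The first claim follows by splitting the integral at $\rho$ and $1$. For the second, suppose first that $\kappa>1$, so that $q$ is absolutely continuous on $\mathbb R$. Write $q'/q=\ell_0+\ell_1$, where
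$$\ell_0(z)=\frac{\kappa-1}z\mathbb 1\{z\le\rho\},\qquad\ell_1(z)=\frac{\kappa-1}z\mathbb 1\{z>\rho\}-1.$$
Then $\ell_0\ge0$, $|\ell_1|\le\kappa\chi$, and
$$-\mathbb E\ell_1(\xi_1)=\mathbb E\ell_0(\xi_1)\le\rho^{\kappa-1}/\Gamma(\kappa).$$
In particular,
$$N\{\mathbb E\ell_0(\xi_1)\}^2\le C\rho^{\kappa-2}\le CI(\rho). \tag{13}$$

The joint density of $(\lambda,Y^t)$ is
$$p(\lambda)\prod_iq(y_i+ts_i(y_i)-\lambda)\,(1+ts_i'(y_i)).$$
It is absolutely continuous in $t$, with integrable score $\sum_i\zeta_i$, where
$$\zeta_i=\underbrace{\frac{s_i'(Y_i^t)}{1+ts_i'(Y_i^t)}+s_i(Y_i^t)\ell_1(\xi_i)}_{\zeta_i^\circ}+s_i(Y_i^t)\ell_0(\xi_i).$$
The vectors $Y^t$ and $U$ determine each other. By Fubini's theorem, the score of $Y^t$ alone is $\mathbb E[\sum_i\zeta_i\mid U]$. Integrating the derivative of the root density and applying Cauchy–Schwarz gives
$$H^2\le\frac14\int_0^1\mathbb E\Big[\Big(\mathbb E\Big[\sum_i\zeta_i\,\Big|\,U\Big]\Big)^2\Big]\,dt. \tag{14}$$
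If $\ell_0(\xi_i)\ne0$, then $Y_i^t\in[-\varepsilon,2\rho+\varepsilon]$. Hence
$$|\zeta_i-\zeta_i^\circ|\le\varepsilon\,\ell_0(\xi_i)\,\mathbb 1\{i\in\mathcal A\}. \tag{15}$$

*The regular part.* We have
$$\mathbb E[\zeta_i\mid\lambda]=\int\partial_y\{s_i(y)\,q(y+ts_i(y)-\lambda)\}\,dy=0.$$
The $\zeta_i^\circ$ are independent given $\lambda$, and (15) bounds their conditional means. Using (13),
$$\mathbb E\Big(\sum_i\zeta_i^\circ\Big)^2\le\sum_i\mathbb E(\zeta_i^\circ)^2+\{\varepsilon|\mathcal A|\,\mathbb E\ell_0(\xi_1)\}^2\le\sum_i\mathbb E(\zeta_i^\circ)^2+C\varepsilon^2|\mathcal A|I(\rho).$$

*The singular part.* Let $R_i=\mathbb E[\ell_0(\xi_i)\mid U]\ge0$ and $T=\sum_{i=1}^NR_i$. The derivative of $\lambda\mapsto p(\lambda)\prod_iq(U_i-\lambda)$ integrates to zero. This gives
$$T=\mathbb E\Big[\frac{p'}p(\lambda)-\sum_i\ell_1(\xi_i)\,\Big|\,U\Big].$$
By Jensen's inequality, independence and (13),
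$$\mathbb ET^2\le40\rho^{-2}+N\,\mathbb E\ell_1(\xi_1)^2+N^2\{\mathbb E\ell_0(\xi_1)\}^2\le CNI(\rho).$$
The $R_i$ are non-negative and exchangeable, so
$$\mathbb E\Big(\sum_{i\in\mathcal A}R_i\Big)^2\le\mathbb E\Big[T\sum_{i\in\mathcal A}R_i\Big]=\frac{|\mathcal A|}N\,\mathbb ET^2\le C|\mathcal A|I(\rho).$$
Combining the two parts with (14) and (15) proves (12).

For $\kappa=1$, apply this result with exponent $\kappa'\downarrow1$, keeping $N$, $\rho$ and the $s_i$ fixed and replacing $K_0$ by $2K_0$. The constants stay bounded. The Gamma laws converge in total variation, and the integrands in (12) are bounded, so the inequality passes to the limit. ∎

### B.6 Proof of the lower bounds in Theorems 2 and 3

Use the perturbation (10) with
$$\varepsilon=c_0\varepsilon_*,\qquad w=w_*,\qquad r=\varepsilon_*^{1/\gamma},$$
where $c_0\le1/4$ will be small. Constants below do not depend on $c_0$. We use one of two kinds of edge, together with a non-random function $\bar m$.

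- **Fixed edge, if $\rho_*>e_n$.** Here $\kappa<2$ and $\rho_*=\varepsilon_*$. Put $m(x)=y_0+x_d-1/2$ and $\bar m(x)=G(m(x)|v)$. The conclusions of Lemma 1 hold for this $m$.
- **Random edge, if $\rho_*=e_n$.** Put $m=m_\lambda$, with the $\lambda_j$ IID from $p$, and $\bar m=m_0+2^d\rho$.

In both cases $G(m(x)|v)\le\bar m(x)$. Define
$$\tilde s(y,x)=\begin{cases}s(y,v),&\text{if }w_*=n\varepsilon_*^\nu\quad\text{(case I)},\\s(y\wedge\bar m(x),v),&\text{otherwise}\quad\text{(case II)}.\end{cases}$$
In case II we have $\kappa<2$ and $\varepsilon/w=c_0\varepsilon_\pi$.

Draw the edge once. For each individual, draw $X$ uniformly, draw $A$ with propensity $\hat\pi$, and put $U=m(X)+\xi$ with independent $\xi\sim q$. Let $\mathbb Q_0$ be the sample law in which $Y=U$ for everyone. Let $\mathbb Q_1$ be the sample law in which treated outcomes instead solve
$$Y+\tilde s(Y,X)=U.$$

**Step 1: membership of the model.** The law $\mathbb Q_0$ is a mixture of members of $\mathcal P$ with $\theta=y_0$. In case I, $\mathbb Q_1$ is a mixture of members with comparator $G$, so that $\theta=y_0-\varepsilon$. In case II we show that $\mathbb Q_1$ is within $1/n$ of such a mixture in total variation.

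Fix the edge and $x$, and put
$$y^*=G(m(x)|v),\qquad z_1=y+s(y,v)-m(x),\qquad z_2=y+\tilde s(y,x)-m(x).$$
The density of $G(U|v)$ is $q(z_1)(1+\partial_ys)$. The treated density under $\mathbb Q_1$ is $q(z_2)(1+\partial_y\tilde s)$. Since $y^*\le\bar m(x)$, both vanish below $y^*$. Above $y^*$,
$$z_1\ge(y-y^*)/2,\qquad|z_1-z_2|\le\min\{\varepsilon,\ 2\varepsilon(y-y^*)/w\}.$$
Now $q(z_2)/q(z_1)=(z_2/z_1)^{\kappa-1}e^{z_1-z_2}$, so the ratio of the two densities is $1+O(\varepsilon/w)$.

Transform both densities by the inverse of $G(\cdot|v)$. This gives $f=q(\cdot-m(x))$ and a density $\tilde f$ with $|\tilde f-f|\le Cc_0\varepsilon_\pi f$.

We absorb this difference using rapidly varying random signs, a device going back to Robins and Ritov (1997). Choose a grid so fine that, with probability at least $1-1/n$, no two sampled covariates share a cube. Let $\sigma(x)$ be an independent uniform sign on each cube, and set
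$$\pi=\hat\pi+\sigma\varepsilon_\pi,\qquad f_0=f+\Big\{\hat\pi+\frac{\sigma\hat\pi(1-\hat\pi)}{\varepsilon_\pi}\Big\}(\tilde f-f),\qquad g^*=G.$$
For small $c_0$, $f_0$ is a density between $f/2$ and $2f$. By Lemma 1, this law belongs to $\mathcal P$ for large $n$. Averaging over one sign gives
$$\mathbb E_\sigma[\pi f_0]=\hat\pi\tilde f,\qquad\mathbb E_\sigma[(1-\pi)f_0]=(1-\hat\pi)f.$$
The mixture thus agrees with $\mathbb Q_1$ whenever the covariates lie in distinct cubes, as required.

It remains to make $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)$ small.

**Step 2: the fixed edge.** For $0<u\le1$, splitting at $z=u$ gives
$$\int\big(\sqrt{q(z+u)}-\sqrt{q(z)}\big)^2dz\le2\,\mathbb P(\xi\le2u)+u^2\int_u^\infty\{(\sqrt q)'\}^2\le Cu^\kappa.$$
So (4) holds. In case I, (11) and (6) give
$$H^2(\mathbb Q_0,\mathbb Q_1)\le C(c_0^\kappa+c_0^2).$$

In case II, a treated outcome under $\mathbb Q_1$ equals $\bar m(X)+\xi$. This is a shift by at most $\varepsilon$, on a set of covariates of probability at most $Cr^kw$. Hence
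$$H^2(\mathbb Q_0,\mathbb Q_1)\le Cnr^kw\varepsilon^\kappa=Cc_0^\kappa.$$

**Step 3: the random edge.** The expected number of covariates in a block is at most $2n(2b)^d\le2^{d+1}\rho^{-\kappa}$. Put $N=\lceil2^{d+2}\rho^{-\kappa}\rceil$. By Chernoff's bound, every block holds at most $N$ covariates, except with probability at most $b^{-d}\exp(-c\rho^{-\kappa})=o(1)$. Condition on covariates and treatments for which this holds.

We pass from $\mathbb Q_0$ to $\mathbb Q_1$ in $2^d$ stages. Each stage transforms the treated outcomes in the cubes of one colour. To bound $H^2$ for one stage, first undo the transformations of earlier stages, which is the same bijection under both laws. By convexity, we may then condition on the $\lambda_j$ of all other colours.

The blocks of the current colour are now independent, and observations outside them have the same law before and after the stage. In block $j$, subtract the known quantity $m_\lambda(X_i)-\lambda_jB_j(X_i)$ from each outcome. Before transformation, what remains is
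$$B_j(X_i)\lambda_j+\xi_i.$$
Every observation transformed at this stage lies in $Q_j$, so it has $B_j(X_i)=1$.

The remaining observations can also be taken to have coefficient one. For $0<B<1$ and $z\ge0$,
$$\Big(\frac{1+Bz}{1+z}\Big)^\kappa=\exp\Big\{-\kappa\int_0^\infty(1-e^{-zu})\,\frac{e^{-u}-e^{-u/B}}u\,du\Big\}.$$
This is the Laplace transform of a compound Poisson variable $\xi'$. If $\xi'$ is independent of $\xi$, then $B\xi+\xi'$ has the law of $\xi$. So the kernel $U\mapsto BU+\xi'$ turns $\lambda_j+\xi$ into an observation distributed as $B\lambda_j+\xi$. For $B=0$, take $\xi'\sim q$.

Replacing these coefficients by one can therefore only increase $H^2$. So can adding untransformed observations until the block has $N$ of them. Lemma 2 now applies to every block.

Sum (12) over the blocks and average over everything we conditioned on. The terms are non-negative and belong to single individuals, so we may drop the restriction on block counts. We bound the contribution of one individual, recalling from (5) that $\rho,\varepsilon\le w$. All terms vanish unless $\|V-v_0\|\le r$.

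*Case I.* The integrand in (12) vanishes unless $|m_\lambda(X)+\xi-y_0|\le2w$. Membership of $\mathcal A$ requires $|m_\lambda(X)-y_0|\le4w$. By Lemma 1, each of these events has probability at most $Cw$ given $(V,\lambda,\xi)$. The contribution is therefore at most
$$Cr^k\varepsilon^2\{1/w+wI(\rho)\}.$$

*Case II.* All arguments $y$ of $\tilde s$ that occur in (12) are at least $m_0(X)-\varepsilon$. Hence $y\wedge\bar m(X)$ is within $2^d\rho+\varepsilon$ of $m_\lambda(X)$, and all terms vanish unless $|m_\lambda(X)-y_0|\le Cw$. The derivative term also requires $\xi\le2^d\rho+\varepsilon$. This has probability at most $C\rho^\kappa$, because $\varepsilon\le e_n\le2^\beta\rho$. The contribution is therefore at most
$$Cr^k\varepsilon^2\{\rho^\kappa/w+wI(\rho)\}\le Cr^k\varepsilon^2\,wI(\rho).$$

We have $nr^k\varepsilon^2=c_0^2\,n\varepsilon_*^\nu$ and $I(\rho)\asymp I(\rho_*)$. By (5), and since $w=n\varepsilon_*^\nu$ in case I, the total over $2n$ individuals is at most $Cc_0^2$ in both cases. The triangle inequality over the $2^d$ stages gives
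$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le Cc_0+o(1).$$

For either kind of edge, we can thus choose $c_0$ so that the two mixtures of Step 1 have total variation distance less than $1-2\delta$ for large $n$. Their targets differ by $c_0\varepsilon_*$, so $\mathcal M_n(\delta)\ge c_0\varepsilon_*/2$. ∎
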